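# Strong duality for generalized monotropic programming by a single separation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotropic programming; Fenchel duality; Closed epigraph condition; Infinite sums; Strict separation

**Abstract.** We give a short proof of the strong duality theorem of Burachik and Majeed. The problem is to minimize a possibly infinite separable sum over a closed convex subset of a product of locally convex spaces. The sum and its terms are proper, closed and convex, the problem is feasible, and a sum of conjugate epigraphs is assumed weak\* closed. The proof separates one polytope from one closed convex set and makes three substitutions in the resulting inequality. It uses no biconjugates, infimal convolutions or earlier duality theorems. The second constraint qualification of the original theorem is shown to hold automatically. For finite sums, the same separation gives zero duality gap under Bertsekas' constraint qualification.

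## 1. Introduction

Monotropic programming goes back to Rockafellar [1]. It was extended to vector-valued blocks of variables by Bertsekas [2], and to locally convex spaces by Boţ and Csetnek [3]. Burachik and Majeed [4] allowed infinitely many blocks. Their generalized monotropic programming (GMP) problem is

$$\min\ f(x):=\sum_{i\in I}f_i(x_i)\qquad\text{subject to } x\in K. \tag{P}$$

Here $K$ is a closed convex subset of a product $X=\prod_{i\in I}X_i$ of separated locally convex spaces, and $f$ and the $f_i$ are proper, closed and convex. Write $\bar f_i(x):=f_i(x_i)$. Their main result [4, Theorem 3.5] says that, for a feasible problem, the primal and dual values agree and the dual value is attained, provided that

$$E:=\operatorname{epi}\delta_K^*+\sum_{i\in I}^{*}\operatorname{epi}\bar f_i^{\,*}\quad\text{is weak* closed} \tag{1a}$$

and

$$\operatorname{epi}f^*=\sum_{i\in I}^{*}\operatorname{epi}\bar f_i^{\,*}. \tag{1b}$$

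Feasibility is tacit in their statement. Their proof needs it, and Example 3.1 below shows that it cannot be omitted.

The proof in [4] has two ingredients. One is an interchange of suprema and infinite sums, developed in an appendix. The other is the Fenchel duality theorem under a closed epigraph condition, quoted from Burachik and Jeyakumar [5] and Boţ and Wanka [6].

The shortest earlier route to that theorem known to us goes through the Moreau–Rockafellar formula (see [6]). One applies the biconjugation theorem to $f$ and $\delta_K$, and computes the conjugate of the infimal convolution of $f^*$ and $\delta_K^*$. One then checks that the closed hull of this convolution is proper, applies the biconjugation theorem again in $X^*$, and identifies the epigraph of the hull. Borwein, Burachik and Yao [7, Corollary 3.8] give another route, through the Hiriart-Urruty–Phelps formula. Luc and Volle [8] later obtained necessary and sufficient conditions for strong duality with infinite separable sums.

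We replace the Fenchel duality theorem, together with the calculus behind it, by one application of strict separation (Lemma 3.1). We replace the appendix by one two-sided estimate (Lemma 3.2), which also shows that (1b) always holds. The strict separation theorem is the only result quoted in the proofs.

Several of the devices are old. Doubling the variable and separating from a diagonal is standard. Matching a weak\* neighbourhood with a finite-dimensional compact set is familiar from the weak fuzzy sum rules of Ioffe and of Borwein and Zhu (see [9]). Our contribution is the proof obtained by combining them, which we have not seen elsewhere. We claim no priority for the statements, which may overlap with those of [8], a paper known to us only through its abstract.

Section 2 fixes notation. Section 3 states the dual problem, proves strong duality, and then derives the zero duality gap theorem [4, Theorem 3.6] from the same lemma. Section 4 concludes.

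## 2. Preliminaries

All spaces are real. The dual $X^*$ of a separated locally convex space $X$ carries the weak\* topology. The sets

$$\{u\in X^*:\langle u,e\rangle<1\ \text{ for all } e\in F\},\qquad F\subseteq X\text{ finite}, \tag{2}$$

form a base of neighbourhoods of $0$, since $F$ may be scaled and made symmetric.

A function $h:X\to\mathbb R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}h:=\{x:h(x)<+\infty\}$ is nonempty. It is *closed* if $\operatorname{epi}h:=\{(x,t)\in X\times\mathbb R:h(x)\le t\}$ is closed. The *conjugate* of a proper $h$ is

$$h^*(v):=\sup_{x\in X}\{\langle v,x\rangle-h(x)\},$$

and it never equals $-\infty$. For $a\in\operatorname{dom}h$ and $\epsilon>0$, the *$\epsilon$-subdifferential* is

$$\begin{aligned}\partial_\epsilon h(a)&:=\{v:\langle v,x-a\rangle\le h(x)-h(a)+\epsilon\ \text{ for all }x\in \operatorname{dom}h\}\\&\ =\{v:h^*(v)\le\langle v,a\rangle-h(a)+\epsilon\}.\end{aligned} \tag{3}$$

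The *indicator* $\delta_K$ equals $0$ on $K$ and $+\infty$ elsewhere.

**Theorem 2.1** (Strict separation, [10, Theorem 3.4(b)]). *Let $B$ and $D$ be disjoint nonempty convex subsets of a separated locally convex space, with $B$ closed and $D$ compact. Then some continuous linear functional $\ell$ satisfies $\ell(b)<\ell(d)$ for all $b\in B$ and $d\in D$.*

**Definition 2.1.** Let $I$ be a nonempty set.

(1) For $t_i\in\mathbb R\cup\{+\infty\}$, the sum $\sum_{i\in I}t_i$ is the limit in $\mathbb R\cup\{+\infty\}$, when it exists, of the net $\sum_{i\in J}t_i$. Here $J$ runs over the finite subsets of $I$, directed by inclusion.

(2) For $A_i\subseteq X^*\times\mathbb R$, the set $\sum^*_{i\in I}A_i$ consists of those $(v,\alpha)\in X^*\times\mathbb R$ for which there are $(u^i,\alpha_i)\in A_i$ with

$$\alpha=\sum_{i\in I}\alpha_i\qquad\text{and}\qquad\langle v,x\rangle=\sum_{i\in I}\langle u^i,x\rangle\quad\text{for all }x\in X.$$

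These are the notions of Li and Ng [11], which [4] adopts. The formulas with $|A|\le n$ printed in [4, Definition 2.2(1)] have to be understood as this net limit, since taken literally they do not reproduce finite sums.

**Remark 2.1.** Give $X=\prod_{i\in I}X_i$ the product topology. For $v\in X^*$, let $v_i\in X_i^*$ be its restriction to the $i$th factor. The functional $v$ is bounded on a basic neighbourhood of $0$, so it vanishes on the subspace $\{x:x_i=0\text{ for }i\in J\}$ for some finite $J$. Hence $\langle v,x\rangle=\sum_{i\in I}\langle v_i,x_i\rangle$, and only finitely many $v_i$ are nonzero.

## 3. Duality results for the GMP problem

### 3.1. Primal and dual problems

We work under the assumptions of [4]. The $X_i$ are separated locally convex spaces, and $K\subseteq X=\prod_{i\in I}X_i$ is nonempty, closed and convex. The sum $f(x)=\sum_{i\in I}f_i(x_i)$ exists for every $x\in X$, and $f$ and all the $f_i$ are proper, closed and convex. Points of $K\cap\operatorname{dom}f$ are called *feasible*.

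The primal value and the dual objective are

$$p:=\inf_{x\in K}f(x),\qquad q(v):=-\delta_K^*(-v)-f^*(v).$$

The dual problem is to maximize $q$ over $X^*$. For feasible $x$ we have $q(v)\le\langle v,x\rangle+f(x)-\langle v,x\rangle=f(x)$. This gives weak duality:

$$q(v)\le p\qquad\text{for all }v\in X^*. \tag{4}$$

If $K$ is a cone, then $\delta_K^*(-v)$ is the indicator of the dual cone $K^*=\{v:\langle v,x\rangle\ge0\text{ for all }x\in K\}$. The dual problem is then to maximize $-f^*$ over $K^*$.

Finally, since $\bar f_i$ depends only on $x_i$, the definition of the conjugate gives

$$\bar f_i^{\,*}(u)=\begin{cases}f_i^*(u_i)&\text{if }u_j=0\text{ for all }j\ne i,\\+\infty&\text{otherwise.}\end{cases} \tag{5}$$

### 3.2. Strong duality

The first lemma contains our only use of separation. Its case $z=0$ serves for strong duality, and its case $z=a$ is used in Section 3.3.

**Lemma 3.1.** *Let $a$ be feasible, let $r<p$ be real, and let $U$ be a weak\* neighbourhood of $0$. There are $v,w\in X^*$ with $v+w\in U$ such that, for $z=0$ and for $z=a$,*

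$$\langle v,x-z\rangle+\langle w,y-z\rangle\le f(x)-r\qquad\text{for all }x\in\operatorname{dom}f,\ y\in K. \tag{6}$$

**Proof.** We may take $U$ of the form (2). Put $c:=f(a)-r>0$. Let $C$ be the convex hull of the finitely many points $0$, $a$ and $a-ce$, $e\in F$. In $X\times X\times\mathbb R$, consider

$$B:=\{(x,y,t):f(x)\le t,\ y\in K\},\qquad D:=\{(z,z,r):z\in C\}.$$

Both sets are nonempty and convex, $B$ is closed, and $D$ is compact. They are disjoint because $r<p$. Write the functional given by Theorem 2.1 as $\ell(x,y,t)=\langle v,x\rangle+\langle w,y\rangle-st$. Then

$$\langle v,x-z\rangle+\langle w,y-z\rangle<s\,(f(x)-r)\qquad\text{for all }x\in\operatorname{dom}f,\ y\in K,\ z\in C.$$

Taking $x=y=z=a$ gives $sc>0$. We may therefore rescale so that $s=1$, and (6) follows. Taking $x=y=a$ and $z=a-ce$ gives $\langle v+w,e\rangle<1$ for each $e\in F$. Thus $v+w\in U$. □

The second lemma expresses $f^*$ through the individual terms.

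**Lemma 3.2.** *For every $v\in X^*$, the sum $\sum_{i\in I}f_i^*(v_i)$ exists and equals $f^*(v)$. Moreover, (1b) holds.*

**Proof.** Fix $x\in\operatorname{dom}f$, so that every $f_i(x_i)$ is finite. For finite $J\subseteq I$, put

$$S_J:=\sum_{i\in J}f_i^*(v_i),\qquad T_J:=\sum_{i\in J}\big(\langle v_i,x_i\rangle-f_i(x_i)\big).$$

Then $T_J\to T:=\langle v,x\rangle-f(x)$. The supremum of $v-f$ over the points that agree with $x$ outside $J$ is $S_J+T-T_J$. Hence

$$T_J\le S_J\le f^*(v)+T_J-T.$$

It follows that $T\le\liminf_J S_J\le\limsup_J S_J\le f^*(v)$. The supremum of $T$ over $x\in\operatorname{dom}f$ is $f^*(v)$, so $S_J\to f^*(v)$.

By (5) and Remark 2.1, a pair $(v,\alpha)\in X^*\times\mathbb R$ lies in $\sum^*_{i\in I}\operatorname{epi}\bar f_i^{\,*}$ exactly when $\alpha=\sum_{i\in I}\alpha_i$ for some real numbers $\alpha_i\ge f_i^*(v_i)$. This implies $\alpha\ge f^*(v)$. Conversely, if $\alpha\ge f^*(v)$, then all the $f_i^*(v_i)$ are finite. Take them as the $\alpha_i$ and add $\alpha-f^*(v)$ to one of them. □

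**Theorem 3.1.** *Under the assumptions of Section 3.1, suppose that (P) has a feasible point and that (1a) holds. Then*

$$\inf_{x\in K}\sum_{i\in I}f_i(x_i)=\max_{v\in X^*}\{-\delta_K^*(-v)-f^*(v)\}=\max_{v\in X^*}\Big\{-\delta_K^*(-v)-\sum_{i\in I}f_i^*(v_i)\Big\}.$$

**Proof.** By Lemma 3.2, the two dual objectives coincide, and

$$E=\{(v+w,\alpha):v,w\in X^*,\ \alpha\in\mathbb R,\ f^*(v)+\delta_K^*(w)\le\alpha\}.$$

Feasibility gives $p<+\infty$. If $p=-\infty$, then $q(v)=p$ for every $v$, by (4). So let $p$ be finite, and let $r<p$.

For $z=0$, inequality (6) says that $f^*(v)+\delta_K^*(w)\le-r$. Thus, by Lemma 3.1, every neighbourhood of $0$ contains some $u$ with $(u,-r)\in E$. Since $E$ is closed, $(0,-r)\in E$, and letting $r\uparrow p$ gives $(0,-p)\in E$. This means that $f^*(v)+\delta_K^*(-v)\le-p$ for some $v$. By (4), $q(v)=p$. □

**Remark 3.1.** Theorem 3.1 is [4, Theorem 3.5] without the hypothesis (1b). For finite $I$ it is [4, Theorem 3.4]. It also gives [4, Corollary 3.1] without any of the three alternative assumptions made there.

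### 3.3. Bertsekas' constraint qualification

For cones $K$, the next result is [4, Theorem 3.6], which is treated there by the $\epsilon$-descent method. Arguments through $\epsilon$-subdifferential calculus appear in [3] for subspaces and in [7] in general. As in those works, the aim is to show that $0\in A_\epsilon(a)$ at a suitable feasible point. Lemma 3.1 gives this directly.

**Theorem 3.2.** *Under the assumptions of Section 3.1, let $I=\{1,\dots,m\}$ and suppose that (P) has a feasible point. Assume that*

$$A_\epsilon(a):=\partial_\epsilon\delta_K(a)+\partial_\epsilon\bar f_1(a)+\dots+\partial_\epsilon\bar f_m(a)$$

*is weak\* closed for every feasible $a$ and every $\epsilon>0$. Then*

$$\inf_{x\in K}\sum_{i=1}^mf_i(x_i)=\sup_{v\in X^*}\Big\{-\delta_K^*(-v)-\sum_{i=1}^mf_i^*(v_i)\Big\}.$$

**Proof.** By Lemma 3.2 the right-hand side is $\sup q$, and by (4) we may assume that $p$ is finite. Given $\epsilon>0$, choose a feasible $a$ with $r:=f(a)-\epsilon<p$. By (3) and (5),

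$$A_\epsilon(a)=\partial_\epsilon\delta_K(a)+\prod_{i=1}^m\partial_\epsilon f_i(a_i).$$

For a neighbourhood $U$ of $0$, take $v,w$ from Lemma 3.1 and use (6) with $z=a$. The choice $x=a$ gives $w\in\partial_\epsilon\delta_K(a)$. The choice $y=a$, with $x$ differing from $a$ only in coordinate $i$, gives $v_i\in\partial_\epsilon f_i(a_i)$. So the closed set $A_\epsilon(a)$ meets every $U$, and therefore contains $0$.

Hence some $u\in X^*$ satisfies $-u\in\partial_\epsilon\delta_K(a)$ and $u_i\in\partial_\epsilon f_i(a_i)$ for all $i$. Adding the corresponding $m+1$ inequalities from the second line of (3) gives

$$q(u)\ge f(a)-(m+1)\epsilon\ge p-(m+1)\epsilon.$$

Now let $\epsilon\downarrow0$ and use (4). □

The last example shows that feasibility is needed both in Theorem 3.1 and in [4, Theorem 3.5].

**Example 3.1.** Let $X=\mathbb R\times\mathbb R$, $f_1=\delta_{\{1\}}$, $f_2(t)=t$ and $K=\{0\}\times\mathbb R$. Then $f^*(v)=v_1$ if $v_2=1$, and $f^*(v)=+\infty$ otherwise. Also $\delta_K^*=\delta_{\mathbb R\times\{0\}}$. Thus $E=\mathbb R\times\{1\}\times\mathbb R$ is closed, and (1b) holds by Lemma 3.2. Nevertheless $p=+\infty$, while $q\equiv-\infty$.

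## 4. Conclusion

For a feasible GMP problem with proper closed convex data, strong duality under (1a) follows from one strict separation. Each point generating the polytope has its own task. The feasible point makes the hyperplane nonvertical, the origin bounds the conjugates, and the remaining points place the sum of the multipliers in a prescribed weak\* neighbourhood. The infinite sum enters only through Lemma 3.2, which makes (1b) redundant. For finite sums, the same hyperplane gives zero duality gap under Bertsekas' constraint qualification.
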